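# The Price of Collision-Free Control Data Scheduling: Order-Optimal Bounds for Non-Expansive Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ control loops share $z<N$ channels, even the best collision-free schedule loses performance relative to dedicated channels. We determine the worst-case order of this loss for finite-horizon quadratic control of noise-free linear plants of order at most $n$ that are non-expansive in their state weight, i.e., $A'QA\preceq Q$. Without transmission penalties, the worst-case cost ratio lies between $1+\frac n2(N/z-1)$ and $1+n(N/z-1)$, and an index policy achieves the upper bound. With arbitrary penalties, the ratio is still $1+\Theta(n(N/z-1))$. This follows from a randomized procedure that makes any given inputs collision-free. In expectation, it multiplies each plant's cost by $O(nN/z)$ and its number of transmissions by $O(n)$. None of the bounds depends on the horizon, input matrices, input weights, or initial states.

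## I. Introduction

Controllers in a networked control system often reach their actuators through a common medium. Each actuator should be addressed rarely, and only a few can be addressed at once. The literature on these two requirements is surveyed in [1].

*1) Scheduling over Time:* Shi et al. [2] studied the linear quadratic regulator (LQR) with a limited number of transmissions. Nishida and Okano [3] showed that a greedy choice of times recovers a fraction of the optimal cost reduction. That fraction depends on spectral data of the plant over the whole horizon.

*2) Scheduling over Controllers:* Chamon et al. [4] gave guarantees of the same type under matroid constraints, and Jiao et al. [5] obtained an instance-dependent bound from a convex relaxation. Siami et al. [6] compared sparse schedules with full actuation through the controllability Gramian, which does not account for the state cost along the trajectory.

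Both requirements were imposed together by Xu et al. [7] for scalar plants and by Kumar et al. [8] in continuous time. Zhong et al. [9] recently formulated the joint problem for discrete-time vector plants. They apply the alternating direction method of multipliers (ADMM) to a relaxation, interpret its steps as separating the two requirements, and prove that its limit points are stationary. Their experiments report costs relative to dedicated channels.

**Table I.** Guarantees for scheduling problems.

| Work | Quantity bounded | Form of guarantee |
|---|---|---|
| [3], [4] | Cost reduction relative to no control | Instance-dependent fraction |
| [5] | Quadratic cost | Instance-dependent bound |
| [6] | Controllability Gramian | Ratio to full actuation |
| [9] | None (stationarity) | Necessary optimality condition |
| This paper (non-expansive plants) | Quadratic cost and transmissions | Ratio depending only on $n$ and $N/z$ |

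The results in Table I leave two questions open. How large can the relative cost of collision avoidance be? And how much is lost by a literal separation, in which each plant is first scheduled alone and collisions are removed afterwards? We answer both for non-expansive plants of order at most $n$. Our contributions are:

1. Without transmission penalties, an index policy costs at most $1+n(N/z-1)$ times the dedicated-channel optimum (Theorem 5). It is therefore also a global approximation algorithm for the relaxation in [9].
2. Arbitrary inputs can be made collision-free at expected factors $O(nN/z)$ in cost and $O(n)$ in transmissions (Theorem 8).
3. Both orders are necessary (Proposition 9). This determines the worst-case excess cost for arbitrary penalties up to an absolute constant (Theorem 10).

To our knowledge, these are the first bounds for this problem that are uniform in the horizon and in the conditioning of the plants.

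*Notations:* $A'$ is the transpose and $\preceq$ is the semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the $\ell_2$ norm of a sequence, or the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a sequence $u$, $\|u\|_0$ counts the times at which $u_k\ne0$, and $*$ is convolution. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## II. Problem Formulation

### A. System Model

We use the model of [9]. For $i=1,\dots,N$ and $k=0,\dots,T-1$,
$$x_{k+1,i}=A_ix_{k,i}+B_iu_{k,i},\qquad x_{k,i}\in\mathbb R^{n_i},\quad u_{k,i}\in\mathbb R^{m_i},$$
with known initial states. Plant $i$ uses a channel at time $k$ if $u_{k,i}\neq0$. Its cost is
$$J_i(u_i)=\sum_{k=0}^{T}x_{k,i}'Q_ix_{k,i}+\sum_{k=0}^{T-1}u_{k,i}'R_iu_{k,i},\qquad Q_i\succeq0,\quad R_i\succ0 .$$
Inputs are *collision-free* if at most $z$ plants use a channel at each time, where $1\le z<N$. For penalties $\alpha_i\ge0$, the problem is
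$$F_z=\min_{\text{collision-free }u}\ \sum_{i=1}^N\big(J_i(u_i)+\alpha_i\|u_i\|_0\big).\tag{1}$$
Without the constraint, (1) splits into $N$ single-plant problems. We denote their total value by $F_N$.

**Definition 1.** Plant $i$ is *non-expansive* if $A_i'Q_iA_i\preceq Q_i$.

**Remark 2.** This class contains lossless and dissipative plants whose stored energy is the state cost. It also contains the stable spatially distributed benchmark of [9], where $A_i$ is symmetric and $Q_i=I$. No controllability is assumed.

More generally, suppose that $Q_i\preceq\tilde Q_i\preceq\kappa Q_i$ and $A_i'\tilde Q_iA_i\preceq\tilde Q_i$. Such $\tilde Q_i$ and $\kappa\ge1$ exist whenever $Q_i\succ0$ and $A_i$ is Lyapunov stable. Designing with $\tilde Q_i$ then gives all our upper bounds on costs with an extra factor $\kappa$.

**Definition 3.** The *price of collision avoidance* $\Pi(n,N,z)$ is the supremum of $F_z/F_N$ over all instances with non-expansive plants, $n_i\le n$, and $F_N>0$. The supremum over instances with all $\alpha_i=0$ is $\Pi_0(n,N,z)$.

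### B. Reformulation

Write $Q=W'W$ with $W$ of full row rank. Non-expansiveness says that $\|WAx\|\le\|Wx\|$. Hence $WA=\tilde AW$ for some $\tilde A$ with $\|\tilde A\|\le1$, and $Wx$ is the state of the plant $(\tilde A,WB)$. Adding coordinates that are identically zero restores the dimension. In Section III and Appendices A–C we therefore assume
$$Q_i=I,\qquad\|A_i\|\le1 .$$
We omit the index $i$ when discussing one plant.

## III. Methodology

### A. An Index Policy

For $p\in(0,1]$ and input weights $R_k\succ0$, consider the modified Riccati recursion [10], with $S_T=I$:
$$\begin{aligned}K_k&=(R_k+B'S_{k+1}B)^{-1}B'S_{k+1}A,\qquad H_k=A'S_{k+1}BK_k,\\ S_k&=I+A'S_{k+1}A-pH_k .\end{aligned}\tag{2}$$
Put $V_k(x)=x'S_kx$. The minimum of $u'R_ku+V_{k+1}(Ax+Bu)$ is attained at $u=-K_kx$ and equals $V_{k+1}(Ax)-x'H_kx$. Thus $x'H_kx\ge0$ is the value of a transmission at time $k$. It follows that, for every $u$,
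$$V_k(x)\le\|x\|^2+u'R_ku+V_{k+1}(Ax+Bu)+(1-p)x'H_kx,\tag{3}$$
and that, for $u=-\zeta K_kx$ with $\zeta\in\{0,1\}$,
$$\|x\|^2+u'R_ku+V_{k+1}(Ax+Bu)=V_k(x)+(p-\zeta)x'H_kx.\tag{4}$$

> **Algorithm 1.** Solve (2) for each plant with $p=z/N$ and its constant weight $R_i$. At time $k$, select $z$ plants with the largest indices $x_{k,i}'H_{k,i}x_{k,i}$. Send $u_{k,i}=-K_{k,i}x_{k,i}$ to these plants and nothing to the others.

The algorithm takes $O\big(T\sum_i(n_i+m_i)^3+TN\log N\big)$ operations. Evaluating random schedules through (2), and improving them by state-dependent switching, are established ideas [11], [12]. The new ingredient is the following estimate. Although $S_k$ can be arbitrarily large, constant weights always give $pH_k\preceq nI$.

**Lemma 4.** If $\|A\|\le1$ and $R_{k+1}\preceq(1+\delta)R_k$ for all $k$, where $\delta\ge0$, then
$$pH_k\preceq n(1+\delta)^{n-1}(I+\delta S_k).$$

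*Proof.* See Appendix A. ∎

**Theorem 5.** For non-expansive plants, Algorithm 1 is collision-free and satisfies
$$\sum_iJ_i\le\sum_i\Big[1+n_i\Big(\frac Nz-1\Big)\Big]J_i^{\rm LQR},\qquad J_i^{\rm LQR}=\min_{u_i}J_i(u_i).$$

*Proof.* The $z$ largest indices sum to at least $p$ times the sum of all indices. Summing (4) over plants and times therefore gives $\sum_iJ_i\le\sum_iV_{0,i}(x_{0,i})$.

Next sum (3) along the unconstrained optimal trajectory $x^*$ of plant $i$. Lemma 4 with $\delta=0$ yields
$$V_{0,i}(x_{0,i})\le J_i^{\rm LQR}+\frac{(1-p)n_i}{p}\|x^*\|^2\le\Big[1+\frac{(1-p)n_i}p\Big]J_i^{\rm LQR}.\qquad∎$$

**Remark 6.** The relaxation analyzed in [9] replaces $\|u_i\|_0$ by $\|u_i\|^2$. With the constant term of $J_i$ retained, this is (1) with zero penalties and input weights $R_i+\alpha_iI$. For non-expansive plants, Algorithm 1 with these weights is thus within a factor $1+n(N/z-1)$ of its global optimum. Stationarity alone gives no such factor (Section IV).

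### B. Removing Collisions from Sparse Inputs

Algorithm 1 may transmit throughout the horizon, so it gives no bound for (1) when $\alpha_i>0$. For that case we move a given sparse input onto a random set of available times.

**Proposition 7.** Consider a non-expansive plant of order $n$, an input $u^*$, and independent Bernoulli variables $\gamma_0,\dots,\gamma_{T-1}$ with mean $p\in(0,1]$. There is a random input $u$, with $u_k=0$ whenever $\gamma_k=0$, such that
$$\mathbb EJ(u)\lesssim\frac np\,J(u^*),\qquad\mathbb E\|u\|_0\lesssim n\|u^*\|_0 .$$

*Proof.* See Appendix C. ∎

The construction is offline and uses polynomially many operations in exact real arithmetic. It has five steps:

1. Divide $u^*$ into an initial segment and clusters that begin and end where the state is small.
2. Replace the initial segment using (2).
3. Spread each cluster over time with a filter that nearly preserves its effect on the state.
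4. Move the filtered input onto the available times, compensating for the missed ones.
5. Discard most transmissions by determinantal sampling.

**Theorem 8.** There is an absolute constant $C$ such that, for non-expansive plants and arbitrary inputs $u_1^*,\dots,u_N^*$, one can construct random collision-free inputs satisfying, for every $i$,
$$\mathbb EJ_i(u_i)\le\Big[1+Cn_i\Big(\frac Nz-1\Big)\Big]J_i(u_i^*),\qquad\mathbb E\|u_i\|_0\le\Big[1+Cn_i\Big(1-\frac zN\Big)\Big]\|u_i^*\|_0 .$$

*Proof.* Suppose $z\le N/2$. Independently at each time, offer the channels to a uniformly random set of $z$ plants. Apply Proposition 7 to each plant with $p=z/N$. The claim follows because $1/p\le2(N/z-1)$ and $1\le2(1-z/N)$.

If $z>N/2$, choose $2(N-z)$ plants uniformly at random and let them share $N-z$ channels in the same way, with $p=1/2$. Each of the other $2z-N$ plants keeps its input and receives its own channel. A given plant is chosen with probability $2(1-z/N)\le2(N/z-1)$, which gives both bounds. ∎

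### C. Theoretical Limits

**Proposition 9.** Fix $n\ge1$ and $1\le z<N$.

(i) $\Pi_0(n,N,z)\ge1+n\max\{\frac12(N/z-1),\,1-z/N\}$.

(ii) For every $K\ge1$, there are non-expansive plants of order $n$, a horizon, and inputs with $\|u_i^*\|_0=1$ such that all collision-free inputs with $\sum_iJ_i(u_i)\le K\sum_iJ_i(u_i^*)$ satisfy
$$\sum_i\|u_i\|_0\ge N\big[1+(n-1)(1-z/N)\big].$$

*Proof.* See Appendix D. ∎

By (i), the cost factor in Theorem 8 has the best possible order even if transmissions are free. By (ii) and Markov's inequality, so does the transmission factor for $n\ge2$, whatever finite cost factor is allowed.

**Theorem 10.** There is an absolute constant $C$ such that, for all $n\ge1$ and $1\le z<N$,
$$1+\frac n2\Big(\frac Nz-1\Big)\le\Pi_0\le1+n\Big(\frac Nz-1\Big),\qquad\Pi_0\le\Pi\le1+Cn\Big(\frac Nz-1\Big).$$
Moreover, $(\Pi_0-1)/[n(N/z-1)]\to1$ as $z/N\to1$.

*Proof.* The statements on $\Pi_0$ follow from Theorem 5 and Proposition 9(i). For $\Pi$, apply Theorem 8 to inputs attaining $F_N$. Every realization is feasible for (1), so $F_z$ is at most the expected objective. ∎

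**Remark 11 (Separation principle).** Suppose each non-expansive plant is first scheduled alone, within a factor $\sigma$ of its own penalized optimum. One application of Theorem 8 then solves (1) within a factor $\sigma[1+Cn(N/z-1)]$ in expectation. Once the random channel offers are drawn, the plants need no information about one another.

## IV. Case Studies

All examples are analytic and have $\alpha_i=0$.

*1) The stable benchmark of [9].* Here $N=4$, $z=3$, and $n=2$, and the reported average relative cost is $1.08$. Our bounds give $3/2\le\Pi_0(2,4,3)\le5/3$. In particular, Algorithm 1 has relative cost at most $5/3$ on every realization.

*2) Round robin has no guarantee.* Take $z=1$ and two copies of
$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad x_0=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=I,\quad R=1 .$$
A plant served at every second time cannot alter one coordinate of $A^{-k}x_k$. Round robin therefore costs at least $2(T+1)$. For $T\ge2$, the input $u_0=u_1=-1$ costs $5$ per plant, so Algorithm 1 costs at most $30$.

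*3) Stationarity has no guarantee.* A point $U$ is $L$-stationary if it is a projection of $U-\nabla J(U)/L$ onto the feasible set, where $J=\sum_iJ_i$. The guarantee in [9] concerns values $L>2\bar\omega$, where $2\bar\omega$ is the largest eigenvalue of the Hessian of $J$.

Take $z=1$, $T\ge2$, and two plants with $A_i=B_i=1$ and
$$(Q_1,R_1,x_{0,1})=(1/T,\,T,\,12),\qquad(Q_2,R_2,x_{0,2})=(1,1,1).$$
Give plant 1 its LQR input and plant 2 no input. Then $u_{k,1}=-T^{-2}\sum_{t>k}x_{t,1}$ and $0<x_{t,1}\le12$. The state decreases by at most $6(T+1)/T\le9$ in total, so $|u_{k,1}|\ge3(T-k)/T^2$.

The gradient vanishes in $u_{k,1}$ and equals $2(T-k)$ in $u_{k,2}$. The point is therefore $L$-stationary for all $L\ge2T^2/3$. A constant input to plant 2 shows that $\bar\omega\ge T^2/3$, so this covers every $L>2\bar\omega$. The point costs at least $T+1$, whereas serving only plant 2 costs at most $218$. We do not claim that ADMM reaches this point from the initialization used in [9].

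*4) Stability cannot replace non-expansiveness.* Take $N$ copies of
$$A=\begin{bmatrix}0&a\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad x_0=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I,\quad R=a^{-2}.$$
Then $F_N\le2N$, while every plant not served at time $0$ costs at least $a^2$. The ratio is unbounded as $a\to\infty$.

## V. Conclusion

For non-expansive plants of order at most $n$, the worst-case price of collision avoidance is $1+\Theta(n(N/z-1))$, with or without transmission penalties. Removing collisions from individually optimal schedules attains this order. Without penalties, our bounds on the excess cost differ by a factor of at most two, and the exact constant remains open. We have not optimized the constant in Theorem 8, and that theorem takes the single-plant schedules as given.

## Appendix A: Proof of Lemma 4

The case $\delta=0$ follows by letting $\delta\downarrow0$, so assume $\delta>0$. Recursion (2) can be written as
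$$V_k(x)=\|x\|^2+(1-p)V_{k+1}(Ax)+p\min_u\{u'R_ku+V_{k+1}(Ax+Bu)\}.$$
The right side is monotone in $(R_k,V_{k+1})$. Multiplying both by $1+\delta$ multiplies it by at most $1+\delta$. Since $V_T\le V_{T-1}$, backward induction gives $S_{k+1}\preceq(1+\delta)S_k$.

Put $E=I+\delta S_k$. By (2),
$$E+\delta pH_k=(1+\delta)I+\delta A'S_{k+1}A\preceq(1+\delta)(I+\delta A'S_kA).$$
Because $AA'\preceq I$,
$$\det(I+\delta A'S_kA)=\det(I+\delta S_k^{1/2}AA'S_k^{1/2})\le\det E .$$
Hence $\det(I+\delta pE^{-1/2}H_kE^{-1/2})\le(1+\delta)^n$. As $H_k\succeq0$, each eigenvalue of $\delta pE^{-1/2}H_kE^{-1/2}$ is at most $(1+\delta)^n-1\le n\delta(1+\delta)^{n-1}$. ∎

## Appendix B: Auxiliary Lemmas

Throughout, $\|A\|\le1$. Let $\Gamma u$ be the state sequence on $[0,T]$ produced by $u$ from the zero initial state. Let $O_tx$ be the sequence equal to $A^{k-t}x$ for $t\le k\le T$ and to zero for $k<t$. For a sequence $f$ that vanishes before time $a$, put
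$$\|f\|_{a,\ell}^2=\sum_{k\ge a}e^{(k-a)/\ell}\|f_k\|^2 .$$
We identify $f$ with the series $\sum_kf_ks^k$. Truncating a series to the horizon can only reduce these norms.

**Lemma 12.** For $0\le t\le T$, $\|O_t-O_0(A')^t\|_F^2\le2nt$.

*Proof.* Each time before $t$ contributes at most $n$. Put $D=I-A^t(A')^t$, so that $D^2\preceq D$. The remaining times contribute
$$\sum_{j=0}^{T-t}\|A^jD\|_F^2\le\sum_{j=0}^{T-t}\big(\|A^j\|_F^2-\|A^{j+t}\|_F^2\big)\le nt.\qquad∎$$

The next lemma uses a notch filter of a standard form [13].

**Lemma 13.** For $\ell\ge n$, put $r=e^{1/(2\ell)}$ and
$$\psi_\ell(s)=\frac{\det(I-sA)}{\det(I-r^{-2}sA)},\qquad\varphi_\ell=1-\psi_\ell .$$
Then $\varphi_\ell(0)=0$ and, for every sequence $f$ and vector $x$,
$$\|\psi_\ell*f\|_{0,\ell}^2\le e\|f\|_{0,\ell}^2,\qquad\|\varphi_\ell\|_{0,\ell}^2\le\frac{2n}\ell,\qquad\|\psi_\ell(s)(I-sA)^{-1}x\|_{0,\ell}^2\le e\ell\|x\|^2 .$$

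*Proof.* The matrix $E(s)=(I-sA)(I-r^{-2}sA)^{-1}$ is analytic for $|s|<r^2$. For $|s|=r$ and $y\in\mathbb C^n$,
$$\|(I-sA)y\|^2-r^2\|(I-r^{-2}sA)y\|^2=(1-r^2)(\|y\|^2-\|Ay\|^2)\le0 .$$
Thus $\|E\|\le r$ and $|\psi_\ell|^2=|\det E|^2\le e^{n/\ell}$ on this circle. By Parseval's identity, $\|\cdot\|_{0,\ell}^2$ is the mean square on the circle, which gives the first bound. The second follows from $\psi_\ell(0)=1$ and $e^{n/\ell}-1\le2n/\ell$.

For the third, note that $\psi_\ell(s)(I-sA)^{-1}=\operatorname{adj}(E)(I-r^{-2}sA)^{-1}$ and that $\|\operatorname{adj}E\|\le r^{n-1}$ on the circle. The squared norm is therefore at most
$$r^{2n-2}\sum_{k\ge0}r^{-2k}\|x\|^2=\frac{r^{2n}}{r^2-1}\|x\|^2\le e\ell\|x\|^2.\qquad∎$$

**Lemma 14.** Let $[a_c,a_c+\ell_c)$ be finitely many disjoint integer intervals. If $f^c$ vanishes before $a_c$ and $\|f^c\|_{a_c,\ell_c}^2\le\ell_c$, then $\|\sum_cf^c\|^2\le24\sum_c\ell_c$.

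*Proof.* We use Kolmogorov's classical weak-type argument. Let $\|g\|=1$, and let $M(k)$ be the supremum of the averages of $\|g_t\|^2$ over integer intervals containing $k$. The Hardy–Littlewood inequality $\#\{k:M(k)>\lambda\}\le2/\lambda$ shows that the $j$-th largest value of $M$ is at most $2/j$.

For any $k$ in the $c$-th interval,
$$\sum_{t\ge a_c}e^{-(t-a_c)/\ell_c}\|g_t\|^2\le\sum_{j\ge0}e^{-j}(j+1)\ell_cM(k)\le3\ell_cM(k).$$
Cauchy–Schwarz gives $|\langle f^c,g\rangle|\le\ell_c\sqrt{3M(k)}$. Average this over the interval and sum over $c$. With $m=\sum_c\ell_c$, we obtain
$$\Big|\Big\langle\sum_cf^c,g\Big\rangle\Big|\le\sum_{j=1}^m\sqrt{6/j}\le\sqrt{24m}.\qquad∎$$

**Lemma 15.** Let $f(\theta)=\|X\theta\|^2+2q'\theta+f(0)$, with $P=X'X\succ0$. Draw a set $\Omega$ of coordinates with probability proportional to the principal minor $\det P_\Omega$. Then
$$\mathbb E\min_{\operatorname{supp}\theta\subseteq\Omega}f(\theta)=\min_\theta\{f(\theta)+\|\theta\|^2\}.\tag{5}$$
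Moreover, whenever $X=X_0+X_1+X_2$,
$$\mathbb E|\Omega|\le\operatorname{rank}X_0+\|X_1\|_F^2+\|X_2\|_* .\tag{6}$$

*Proof.* By Mutný et al. [14, Theorem 1 and Lemma 2], the matrix $P_\Omega^{-1}$, padded with zeros, has expectation $(I+P)^{-1}$, and $\mathbb E|\Omega|=\operatorname{tr}P(I+P)^{-1}$. The first fact gives (5).

The second says that $\mathbb E|\Omega|=d(X)$, where $d(X)=\sum_j\sigma_j^2/(1+\sigma_j^2)$ and the $\sigma_j$ are the singular values of $X$. Put $Z=X_1+X_2$. Interlacing gives $d(X)\le\operatorname{rank}X_0+d(Z)$. The matrix $Y=Z(I+Z'Z)^{-1}$ satisfies $\|Y\|\le\frac12$ and $\|Y\|_F^2\le d(Z)$. Hence
$$d(Z)=\operatorname{tr}(Z'Y)\le\tfrac12\|X_1\|_F^2+\tfrac12d(Z)+\tfrac12\|X_2\|_*,$$
which proves (6). ∎

## Appendix C: Proof of Proposition 7

Let $x^*$ be the trajectory of $u^*$, and put $J^*=J(u^*)$ and $\nu=\|u^*\|_0$. If $\nu=0$, take $u=0$. Otherwise $J^*>0$, and we set
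$$\beta=J^*/\nu,\qquad h=\lceil4n/p\rceil,\qquad G=R+hB'B .$$
Note that $4n\le ph\le5n$.

### Step 1: Clustering

Extend $x^*$ and $u^*$ by zero beyond the horizon. Call a time $k$ *quiet* if $\|x_k^*\|^2\le\beta$. Give time $k$ the mass
$$\mu_k=\mathbf 1\{u_k^*\ne0\}+\big(\|x_k^*\|^2+\|R^{1/2}u_k^*\|^2\big)/\beta,$$
and write $\mu[a,b)$ for the mass of an interval. The total mass is $2\nu$, and each non-quiet time has mass greater than one.

Let $\tau$ be the first quiet time. Then $\tau\beta\le J^*$, so $\tau\le\nu\le T$. Put $b_0=\tau$. For $c=1,2,\dots$, let $t$ be the first transmission time with $t\ge b_{c-1}$, stopping if there is none. Define:

- $a_c$ as the last quiet time not after $t$;
- $b_c$ as the first quiet time after $t$ with $b_c-a_c\ge h\mu[a_c,b_c)$.

The time $b_c$ exists because all times after $T$ are quiet. The clusters $[a_c,b_c)$ are disjoint because $b_{c-1}$ is quiet.

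Put $\ell_c=b_c-a_c$ and $\mu^c=\mu[a_c,b_c)\ge1$. Let $b$ be the last quiet time before $b_c$. Either $b=a_c$ or $b>t$, and in both cases $b-a_c\le h\mu[a_c,b)$. Also $b_c-b\le1+\mu[b,b_c)$. Consequently
$$h\mu^c\le\ell_c\le2h\mu^c\qquad(c\ge1).\tag{7}$$
Set $a_0=0$ and $\ell_0=h\nu$, and abbreviate $\|\cdot\|_{a_c,\ell_c}$ to $\|\cdot\|_{(c)}$. Every $\ell_c$ is at least $h$, and
$$\sum_{c\ge0}\ell_c\le5h\nu .\tag{8}$$

Let $w^c$ be the restriction of $u^*$ to $[a_c,b_c)$, so that $u^*=\sum_{c\ge0}w^c$. Since $\|Bu_k^*\|^2\le2\|x_k^*\|^2+2\|x_{k+1}^*\|^2$ and $b_c$ is quiet,
$$\|G^{1/2}w^c\|^2\le6\beta\ell_c\qquad(c\ge0).\tag{9}$$

### Step 2: The Initial Segment

Let $\xi$ be the trajectory with input $w^0$ and initial state $\xi_0=x_0-(A')^\tau x_\tau^*$. Then
$$\xi=x^*\mathbf 1_{[0,\tau)}+\big(O_\tau-O_0(A')^\tau\big)x_\tau^* .$$
Lemma 12 gives $\|\xi\|^2\le2J^*+4n\tau\beta\le6nJ^*$. For $k<\tau$, we also have $\|\xi_k\|\le\|x_k^*\|+\|x_\tau^*\|\le2\|x_k^*\|$.

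Solve (2) with $R_k=e^{k/\ell_0}G$. Lemma 4 applies with $\delta=e^{1/\ell_0}-1$. Since $\ell_0\ge4n$, we have $(1+\delta)^{n-1}\le e^{1/4}$ and $\delta\le e^{1/4}/\ell_0$. Together with $n/p\le h/4$, this gives
$$H_k\preceq\frac h2I+\frac1{2\nu}S_k .$$
For $k<\tau$, (3) now implies
$$\Big(1-\frac1{2\nu}\Big)V_k(\xi_k)\le h\|\xi_k\|^2+e\|G^{1/2}w_k^0\|^2+V_{k+1}(\xi_{k+1}).$$
From time $\tau$ on, $\xi$ evolves without input. Since $S_k\preceq I+A'S_{k+1}A$, it follows that $V_\tau(\xi_\tau)\le\|\xi\|^2$. Iterating the last display, and using (9) and $(1-\frac1{2\nu})^{-\tau}\le2$, we get $V_0(\xi_0)\lesssim hJ^*$.

Define $u^0$ by simulating
$$y_0=\xi_0,\qquad u_k^0=-\gamma_kK_ky_k,\qquad y_{k+1}=Ay_k+Bu_k^0 .$$
As $\gamma_k$ is independent of $y_k$, identity (4) gives $\mathbb E\big(\|y\|^2+\|G^{1/2}u^0\|_{(0)}^2\big)=V_0(\xi_0)$. Because $\Gamma(u^0-w^0)=y-\xi$ and $hJ^*=\beta\ell_0$,
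$$\mathbb E\|\Gamma(u^0-w^0)\|^2\lesssim hJ^*,\qquad\mathbb E\|G^{1/2}u^0\|_{(0)}^2\lesssim\beta\ell_0 .\tag{10}$$

### Step 3: Spreading the Clusters

For $c\ge1$, put $\bar u^c=\varphi_{\ell_c}*w^c$. Then $\Gamma(\bar u^c-w^c)=-\psi_{\ell_c}*\Gamma w^c$. With time measured from $a_c$, the sequence $\Gamma w^c$ agrees within the horizon with
$$\sum_{k<\ell_c}x_{a_c+k}^*s^k-(I-sA)^{-1}\big(x_{a_c}^*-s^{\ell_c}x_{b_c}^*\big).$$
The first sum has squared weighted norm at most $e\beta\mu^c$, and both endpoints are quiet. Lemma 13 therefore gives
$$\|\Gamma(\bar u^c-w^c)\|_{(c)}^2\lesssim\beta\ell_c .$$

The sequence $w^c$ has at most $\mu^c\le\ell_c/h$ nonzero terms. The triangle inequality, Lemma 13, Cauchy–Schwarz, and (9) yield
$$\|G^{1/2}\bar u^c\|_{(c)}^2\le\frac{2n}{\ell_c}\,e\,\Big(\sum_k\|G^{1/2}w_k^c\|\Big)^2\le\frac{2en}{h}\,6\beta\ell_c\lesssim p\beta\ell_c .\tag{11}$$
Put $\bar u=\sum_{c\ge1}\bar u^c$ and $w=\sum_{c\ge1}w^c$. Lemma 14 and (8) give
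$$\|\Gamma(\bar u-w)\|^2\lesssim hJ^*,\qquad\|G^{1/2}\bar u\|^2\lesssim p\,hJ^* .\tag{12}$$
The factor $p$ gained here offsets the variance introduced in the next step.

### Step 4: Using Only Available Times

We feed each sampling error forward, in the spirit of causal erasure compensation [15]. For $c\ge1$, define
$$v_k^c=\bar u_k^c-(\varphi_h*\eta^c)_k,\qquad u_k^c=\frac{\gamma_k}pv_k^c,\qquad\eta_k^c=u_k^c-v_k^c .\tag{13}$$
Since $\varphi_h(0)=0$, the vector $v_k^c$ depends only on $\gamma_0,\dots,\gamma_{k-1}$. Thus $\eta^c$ is a martingale difference sequence, and $u^c=\bar u^c+\psi_h*\eta^c$.

Put $g_k=\mathbb E\|G^{1/2}v_k^c\|^2$, and let $\varphi_{h,j}$ be the coefficients of $\varphi_h$. We have $\mathbb E\|G^{1/2}u_k^c\|^2=g_k/p$ and $\mathbb E\|G^{1/2}\eta_k^c\|^2\le g_k/p$. Orthogonality of martingale differences gives
$$g_k\le\|G^{1/2}\bar u_k^c\|^2+\frac1p\sum_{j\ge1}\varphi_{h,j}^2\,g_{k-j}.$$
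By Lemma 13, $\|\varphi_h\|_{0,\ell_c}^2\le\|\varphi_h\|_{0,h}^2\le p/2$. Multiply the inequality by $e^{(k-a_c)/\ell_c}$ and sum over the horizon. With (11), we obtain
$$\mathbb E\|G^{1/2}u^c\|_{(c)}^2\le\frac2p\|G^{1/2}\bar u^c\|_{(c)}^2\lesssim\beta\ell_c .\tag{14}$$

For fixed $\gamma$, recursion (13) is linear and is the same for every $c$. The sums $\hat u=\sum_{c\ge1}u^c$ and $\eta=\sum_{c\ge1}\eta^c$ therefore satisfy (13) driven by $\bar u$. The same calculation without weights, together with (12), bounds both $\mathbb E\|G^{1/2}\hat u\|^2$ and $\mathbb E\|G^{1/2}\eta\|^2$ by a constant times $hJ^*$.

The sequence $\Gamma(\hat u-\bar u)$ is the truncation of $\sum_ks^{k+1}\psi_h(s)(I-sA)^{-1}B\eta_k$. Orthogonality and Lemma 13 give
$$\mathbb E\|\Gamma(\hat u-\bar u)\|^2\le eh\,\mathbb E\|B\eta\|^2\le e\,\mathbb E\|G^{1/2}\eta\|^2\lesssim hJ^* .$$

The input $u^0+\hat u$ uses only available times. Its trajectory is
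$$x^*+\Gamma(u^0-w^0)+\Gamma(\bar u-w)+\Gamma(\hat u-\bar u).$$
Since $R\preceq G$, the preceding bounds, (10), and (12) show that
$$\mathbb EJ\Big(\sum_{c\ge0}u^c\Big)\lesssim hJ^* .\tag{15}$$

### Step 5: Discarding Transmissions

Process $c=0,1,\dots$ in turn, holding the other summands at their current values. For $k$ in the support of $u^c$, put
$$\lambda_k=e^{(k-a_c)/(2\ell_c)}\|G^{1/2}u_k^c\|,$$
and replace $u_k^c$ by $\theta_ku_k^c/\lambda_k$.

The total cost is a quadratic $f(\theta)$ of the form in Lemma 15. Column $k$ of $X$ consists of the state response $O_{k+1}d_k$, where $d_k=Bu_k^c/\lambda_k$, and the entry $\|R^{1/2}u_k^c\|/\lambda_k$ in a row of its own. These entries are positive, so $X'X\succ0$.

Draw $\Omega_c$ as in Lemma 15 and choose the best $\theta$ supported on it. The choice $\theta=\lambda$ reproduces $u^c$. By (5), the conditional expected cost increases by at most $\|\lambda\|^2=\|G^{1/2}u^c\|_{(c)}^2$. Thus (8), (10), (14), and (15) show that the final input satisfies
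$$\mathbb EJ(u)\lesssim hJ^*\lesssim(n/p)J^* .$$

It remains to bound $\mathbb E|\Omega_c|$. Measure time from $a_c$ and write $\ell=\ell_c$. Divide the remaining input times into *frames* $[j\ell,(j+1)\ell)$, $j\ge0$, truncated at the horizon. Let $q_j$ be the number of available times in frame $j$, so that $\mathbb Eq_j\le p\ell$. Divide frame $j$ into *blocks* of length $\lceil he^{j/2}\rceil$, the last possibly shorter. For $k$ in frame $j$,
$$\|d_k\|^2\le e^{-j}/h,\qquad\|R^{1/2}u_k^c\|^2/\lambda_k^2\le e^{-j}.$$

Suppose $k$ lies in the block $[t_0,t)$. From time $t$ on, its state response is $O_tA^{t-k-1}d_k$. Split column $k$ of $X$ as follows:

- Put its input entry and its state entries before time $t$ into $X_1$.
- If the block is not the last of its frame, put $O_tA^{t-k-1}d_k$ into $X_0$.
- Otherwise, put $O_0(A')^tA^{t-k-1}d_k$ into $X_0$ and $\big(O_t-O_0(A')^t\big)A^{t-k-1}d_k$ into $X_2$.

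Each non-final block adds at most $n$ to the rank of $X_0$. All final blocks together add at most $n$, because their contributions lie in the range of $O_0$. Hence
$$\operatorname{rank}X_0\le n+\frac{n\ell}h\sum_je^{-j/2}\lesssim p\ell .$$
A column of $X_1$ from frame $j$ has at most $he^{j/2}$ nonzero state vectors, each of norm at most $\|d_k\|$. Hence
$$\mathbb E\|X_1\|_F^2\le2\sum_je^{-j/2}\,\mathbb Eq_j\lesssim p\ell .$$
The part of $X_2$ from frame $j$ is $\big(O_t-O_0(A')^t\big)Y_j$, with $t\le(j+1)\ell$ and $\|Y_j\|_F^2\le q_je^{-j}/h$. The nuclear norm of a product is at most the product of the Frobenius norms. Lemma 12 and Jensen's inequality therefore give
$$\mathbb E\|X_2\|_*\le\sum_j\sqrt{2n(j+1)\ell\cdot p\ell e^{-j}/h}\lesssim p\ell .$$

By (6), $\mathbb E|\Omega_c|\lesssim p\ell_c$. The final input is supported on $\bigcup_c\Omega_c$, which contains only available times. By (8),
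$$\mathbb E\|u\|_0\lesssim ph\nu\lesssim n\nu.\qquad∎$$

## Appendix D: Proof of Proposition 9

In both parts the plants are identical and single-input, with $A$ orthogonal, $\|B\|=1$, $Q=I$, and $x_0=A^{-1}B$. The single transmission $u_0^*=-1$ brings the state to zero at cost $1+R$. For any input,
$$A^{-k}x_k=A^{-1}B+\sum_{t<k}u_tA^{-t-1}B.\tag{16}$$

*(i)* Let $A$ be the cyclic permutation of the $n$ coordinates, and let $B$ be a coordinate vector. Take $R=\varepsilon$ and $T=nN$. By (16), only transmissions at multiples of $n$ change the component of $A^{-k}x_k$ along $x_0$.

Let $nj_i$ be the first such transmission time of plant $i$, with $j_i=N$ if there is none. Then $J_i\ge1+nj_i$. Each value below $N$ is taken by at most $z$ of the $j_i$, so
$$\sum_ij_i\ge\sum_{m=0}^{N-1}\lfloor m/z\rfloor\ge\max\Big\{N-z,\ \frac{N(N-z)}{2z}\Big\}.$$
The second term uses the fact that $m\bmod z$ has average at most $(z-1)/2$ over this range. Since $F_N\le N(1+\varepsilon)$, letting $\varepsilon\downarrow0$ proves (i).

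*(ii)* Take $R=1$. Let $A$ be a direct sum of plane rotations, with an additional eigenvalue $1$ if $n$ is odd. Let $B$ have a nonzero component in every block.

We choose the angles so that any $n$ vectors $A^tB$ with distinct integer exponents are linearly independent. For fixed exponents $t_1,\dots,t_n$, this requires $\det[\omega_l^{t_j}]\neq0$, where the $\omega_l$ are the eigenvalues of $A$. Treat each conjugate pair as $(\omega,\omega^{-1})$. The determinant is then a Laurent polynomial. It is not identically zero, because a generalized Vandermonde determinant with distinct positive nodes is nonzero. Almost every choice of angles therefore works for all of the countably many exponent sets.

We claim that, for large $T$, every input with $u_0=0$ and cost at most $2KN$ has at least $n$ transmissions. Otherwise, take counterexamples with $T\to\infty$. Their entries are bounded, so a subsequence converges at every time. The limit has $u_0=0$, at most $n-1$ transmissions, and finite infinite-horizon cost. After its last transmission the state norm is constant, so it must be zero. Then (16) is a nontrivial linear relation among at most $n$ vectors $A^tB$ with distinct exponents, a contradiction.

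For $T\ge2KN$, a plant with no transmission also exceeds the budget $2KN$. At least $N-z$ plants have $u_0=0$. The total number of transmissions is therefore at least $z+n(N-z)=N[1+(n-1)(1-z/N)]$. ∎
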